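# INDUCTION HEADS OVER A FROZEN RANDOM ATTENTION LAYER: A SQUARE-ROOT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-layer transformer can implement an induction head even when much of its first attention layer is arbitrary. The known construction needs $n$ positional coordinates for a context of length $n$, sets the positional block of the key matrix to zero, and has no precision guarantee. We show that the whole first attention layer can be Gaussian and frozen, with $\sqrt n$ positional coordinates and polylogarithmically many bits per coordinate. More generally, any positional dimension $p$ between $\ln^4 n$ and $\sqrt n$ works with $\tilde O(\sqrt n/p)$ bits per coordinate, using a feed-forward network of polynomial size. We also prove that $\Omega(\sqrt n)$ bits per position are necessary, for a frozen stage of any depth, when the positional encodings are randomly ordered and the second layer copies tokens with scores of size $o(\sqrt n)$. The two bounds agree up to logarithmic factors.

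## 1 INTRODUCTION

An induction head continues a sequence $\ldots A\,B\ldots A$ with $B$ (Elhage et al., 2021; Olsson et al., 2022). In the usual circuit, a first attention layer tells each position which token precedes it. A second layer compares that token with the current one and copies what followed.

The paper *Induction Head Implementation Across Diverse Transformer Weight Constructions*, cited here as [IH], showed that the first layer need not be designed for this purpose. Its main theorem (Theorem 3.2 there) allows almost any query matrix and any invertible value matrix. However, the key matrix must ignore positions, so the admissible layers form a set of measure zero. The positional encoding must also be an invertible $n\times n$ matrix, because the proof recovers a whole column of attention weights. The width is therefore at least $n$.

We remove both requirements and determine how small a frozen first layer can be.

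> A random attention head can replace the previous-token head if each position receives about $\sqrt n$ bits from it. For a copying second layer with moderate scores, this amount is also necessary.

**Contributions.**

- We extend the main theorem of [IH] to exact equality, generic keys, and positional and head dimension one, using a very large feed-forward network (Theorem 3.1). The question is therefore one of size and precision.
- Our main result completes one Gaussian head to an induction head with $\tilde O(\sqrt n)$ bits per position and a polynomial-size network. It is correct on all valid inputs simultaneously (Theorem 3.2).
- We prove an $\Omega(\sqrt n)$ lower bound that allows any permutation-equivariant frozen stage and any feed-forward map (Theorem 3.3).

### RELATED WORKS

Two-layer constructions with chosen or trained attention appear in Bietti et al. (2023), Chen et al. (2024) and Ekbote et al. (2025). For the variant that copies from the last match, two designed layers need only constant width and $O(\log n)$ bits (Sanford et al., 2024a). For one layer, the product of heads, width and precision must be $\Omega(n)$ (Sanford et al., 2024b).

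Zhong and Andreas (2024) train only the embeddings and unembeddings of random transformers. Liu et al. (2026) prove that such models can simulate other transformers when the embedding is chosen after the weights. Our embeddings are independent of the weights. Dong et al. (2025) observe induction heads under frozen queries and keys. As Liu et al. note, their expressivity theorem uses an embedding wide enough to gather the entire input. We know of no earlier construction with $o(n)$ bits per position when both the embeddings and the first attention layer are frozen.

Several of our ingredients have precedents. Reading token identities from attention weights is the idea of [IH]. Generic injectivity of attention was proved in other parametrizations by Madden et al. (2024) and Nikolaou et al. (2025), and Theorem 3.1 adapts their analyticity argument. Restricted isometries (Candès and Tao, 2005) were used for attention by Sanford et al. (2023). Our lower bound draws on the hidden matching problem (Bar-Yossef et al., 2004) and on Razborov's (1992) comparison of disjoint with uniquely intersecting inputs.

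## 2 PRELIMINARIES AND PROBLEM SETUP

**Notations.** Put $[n]=\{1,\dots,n\}$ and $L=\ln n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. Asymptotics are for $n\to\infty$, and $\tilde O$ hides powers of $L$.

**Dictionary.** Fix a finite $\mathcal D\subset\mathbb R^d\setminus\{0\}$ with at least two tokens, and let $\Delta$ be its diameter in $\|\cdot\|_\infty$. Implicit constants may depend on $\mathcal D$. Given $X=[x_1,\dots,x_n]\in\mathcal D^n$ and a positional encoding $R=[r_1,\dots,r_n]\in\mathbb R^{p\times n}$, the matrix $X_p$ has columns $[x_i;r_i]\in\mathbb R^{d+p}$.

**Self-Attention Mechanism.** As in [IH], attention is unmasked and the softmax acts on columns:
$$\mathrm{SA}(Z)=W_VZ\,\mathrm{Softmax}\big((W_KZ)^\top W_QZ\big).$$
The matrices $W_K,W_Q$ have $d_h$ rows. The entries of $(W_KZ)^\top W_QZ$ are the *scores*, and the columns of $W_VZ$ are the *values*. A feed-forward network FFN acts on each column separately.

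**Definition 2.1** (Induction Head). Let $D_n=\{i<n:x_i=x_n\}$. The input $X$ is *valid* if $D_n\neq\emptyset$, and then
$$\mathrm{IND}(X)=\frac1{|D_n|}\sum_{i\in D_n}x_{i+1}.$$

**Definition 2.2** (Completion). The pair $(\mathrm{FFN},\mathrm{SA}_2)$ is an *$\epsilon$-completion* of a first stage $\Phi$ if, for every valid $X$,
$$\big\|\mathrm{SA}_2\big(\mathrm{FFN}\circ\Phi(X_p)+X_p\big)A_c-\mathrm{IND}(X)\big\|_\infty\le\epsilon .$$
Unless stated otherwise, $A_c=e_n$, which reads the last column. The completion is *copying* if on valid inputs all values of $\mathrm{SA}_2$ lie in the convex hull of $\mathcal D$. It has *score bound* $S$ if on valid inputs the scores in the last column lie in $[-S,S]$.

**Remark 2.1.** For $\Phi=\mathrm{SA}_1$ this is the architecture of [IH]. The completion built there is copying, since its values are the input tokens.

## 3 METHOD

### 3.1 GENERIC HEADS IN EXACT ARITHMETIC

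**Theorem 3.1** (Exact Completion). Let $p,d_h\ge1$, let $W_V$ be invertible, and let the entries of $A_c$ sum to one. Assume one of the following.

- (a) The columns of $R$ are distinct, and $W_K$ is injective on $\mathcal E=\{[x;r_i]:x\in\mathcal D,\ i\in[n]\}$.
- (b) The columns of $R$ are linearly independent, and $x\mapsto W_K[x;0]$ is injective on $\mathcal D$.

Then, for almost every $W_Q$, the head $\mathrm{SA}_1$ with these weights has a $0$-completion.

Case (b) contains the main theorem of [IH]. Given distinct columns, case (a) holds for almost every $W_K$. The proof, in Appendix A.1, memorizes all inputs and gives no useful bound on size or precision.

### 3.2 IMPLEMENTATION OVER A NARROW GAUSSIAN HEAD

**Assumption 3.1** (Gaussian First Layer). The parameters satisfy
$$L^4\le p,d_h\le n,\qquad L^6\max\Big(1,\frac{\sqrt n}{p}\Big)\le\beta\le n,\qquad \max\Big(1,\frac{\beta L}{\sqrt p}\Big)\le\sigma\le n .$$
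All entries of $R,W_K,W_Q$ are independent centered Gaussians. Those of $R$ have variance $\sigma^2$. Those of $W_K$ and $W_Q$ have variance $\gamma=\beta/(\sigma^2p\sqrt{d_h})$.

With this normalization, a typical score has size $\beta$.

**Theorem 3.2** (A Gaussian Head Supports the Induction Head). Under Assumption 3.1, put $b=\lceil\beta L\rceil$. With probability $1-o(1)$, the following holds for every square $W_V$ with $\|W_V\|,\|W_V^{-1}\|\le n^2$. There is a ReLU network FFN of size $n^{O(1)}$ such that, for every $\epsilon\in(0,1)$, some single head $\mathrm{SA}_2$ satisfies
$$\big\|\mathrm{SA}_2\big(\mathrm{FFN}(\mathrm{SA}_1(X_p)+E)+X_p\big)e_n-\mathrm{IND}(X)\big\|_\infty\le\epsilon$$
for all valid $X$ and all perturbations with $\|E\|_\infty\le2^{-b}$. The completion is copying and has score bound $O(\log(n/\epsilon))$. If $p\ge3\sqrt nL^3$, the network has constant depth.

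**Remark 3.1** (Width and Precision). An independent standard Gaussian $W_V$ meets the norm conditions with probability $1-o(1)$ (Edelman, 1988), so every first-layer weight may be random. Take $\beta$ minimal. For $p=\lceil\sqrt n\rceil$ we may take $\sigma=1$, and $b=O(L^7)$. For $p=\lceil L^4\rceil$ we get $b=O(\sqrt nL^3)$.

*Proof Sketch.*

- **Step 1.** In each column, the sorted attention weights decay quickly, so they can be read from few coordinates.
- **Step 2.** The network identifies its position and decodes the tokens at the roughly $\sqrt nL$ positions it attends to most.
- **Step 3.** These sets contain about $L^2$ adjacent pairs on average. Hall's theorem assigns each pair $(i,i+1)$ its own position, usually far from $i$.
- **Step 4.** That position offers $x_i$ as its key and $x_{i+1}$ as its value to the second layer.

The full proof is in Appendix A.2.

### 3.3 A LOWER BOUND FOR FROZEN STAGES OF ANY DEPTH

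**Definition 3.1** (Frozen Stage). A *$B$-bit frozen stage* is a map $\Phi:\mathbb R^{(d+p)\times n}\to\Sigma^n$, with $|\Sigma|\le2^B$, that commutes with permutations of the columns.

An example is any stack of unmasked multi-head attention layers and column-wise maps whose output columns are rounded to $B$ bits by a fixed rule.

**Theorem 3.3** (Square-Root Lower Bound). There is an absolute constant $c>0$ such that the following holds for large $n$. Fix a $B$-bit frozen stage $\Phi$ and any $n$ positional vectors, and let $R$ list these vectors in uniformly random order. With probability at least $1-e^{-cn}$, every copying $\epsilon$-completion with $\epsilon\le2^{-14}\Delta/n$ and score bound $S$ satisfies
$$B+S\ge c\sqrt n .$$
The completion may depend on $R$, and FFN may be an arbitrary function.

*Proof Sketch.* The stage does not know which positional vectors are adjacent. Each output column typically pins down the tokens at $O(B+L)$ of them. If $B\ll\sqrt n$, most pairs are thus pinned down by no column. We construct two measures on inputs, with different answers, that give comparable mass to every event a column can observe. A copying head cannot separate them. The full proof is in Appendix A.3.

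**Corollary 3.3.1** (The Threshold). Let $L^4\le p\le\sqrt n$, take $\beta$ minimal in Assumption 3.1, and let $W_V$ be an independent standard Gaussian matrix. Consider copying completions with $\epsilon=2^{-14}\Delta/n$ and score bound $o(\sqrt n)$. With probability $1-o(1)$, rounding the first layer's output to $O(\sqrt nL^7)$ bits per position admits such a completion. Any rounding rule fixed in advance needs $\Omega(\sqrt n)$ bits.

*Proof.* The output entries have size $n^{O(1)}$, so Theorem 3.2 needs $(d+p)(b+O(L))=O(\sqrt nL^7)$ bits. The columns of $R$ are exchangeable and independent of the weights, so Theorem 3.3 applies. $\square$

## 4 CONCLUSION

One frozen Gaussian head supplies the information that an induction head needs, at a width far below the context length.

**Key Insights.**

- **Adjacent pairs can be stored anywhere.** A position need not learn its own predecessor.
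- **Width and precision can be exchanged.** Their product has threshold $\sqrt n$, up to logarithms.

**Limitations.** Compared with [IH], Theorem 3.2 requires Gaussian encodings, large $n$, scores of at least polylogarithmic size, and readout at the last position. Its feed-forward network is also larger and deeper. Precision refers to the output of the first layer, and the completion is evaluated exactly. Theorem 3.3 covers one copying head at accuracy of order $1/n$. We do not treat causal masks or training.

**Future Directions.** It remains open whether the upper bound holds for scores of constant size, and whether the lower bound holds for unrestricted values.

## REFERENCES

[IH] Anonymous. Induction head implementation across diverse transformer weight constructions. Manuscript.

Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis. Exponential separation of quantum and classical one-way communication complexity. *STOC*, 2004.

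A. Bietti, V. Cabannes, D. Bouchacourt, H. Jégou, and L. Bottou. Birth of a transformer: A memory viewpoint. arXiv:2306.00802, 2023.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 2005.

S. Chen, H. Sheen, T. Wang, and Z. Yang. Unveiling induction heads: Provable training dynamics and feature learning in transformers. arXiv:2409.10559, 2024.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Y. Dong, L. Noci, M. Khodak, and M. Li. Is random attention sufficient for sequence modeling? arXiv:2506.01115, 2025.

A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

C. Ekbote et al. What one cannot, two can: Two-layer transformers provably represent induction heads on any-order Markov chains. arXiv:2508.07208, 2025.

N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

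J. Liu, A. Andoni, and D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.

L. Madden, C. Fox, and C. Thrampoulidis. Next-token prediction capacity: General upper bounds and a lower bound for transformers. arXiv:2405.13718, 2024.

G. Nikolaou et al. Language models are injective and hence invertible. arXiv:2510.15511, 2025.

C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. arXiv:2306.02896, 2023.

C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024a.

C. Sanford, D. Hsu, and M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024b.

Z. Zhong and J. Andreas. Algorithmic capabilities of random transformers. arXiv:2410.04368, 2024.

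# Appendix

## A PROOFS OF RESULTS IN SECTION 3

### A.1 PROOFS OF RESULTS IN SECTION 3.1

*Proof of Theorem 3.1.* Write $z_i=[x_i;r_i]$ and
$$P_X(q)=\sum_ie^{\langle W_Kz_i,q\rangle},\qquad F_X(q)=\frac1{P_X(q)}\sum_ie^{\langle W_Kz_i,q\rangle}z_i .$$
Column $j$ of the output is $W_VF_X(W_Qz_j)$. Moreover, $W_KF_X=\nabla\ln P_X$ and $P_X(0)=n$. Suppose that $v,v'\in\mathcal E$ and $F_X(W_Qv)=F_{X'}(W_Qv')$ for all $W_Q$. We claim that $X=X'$.

We first show that $F_X=F_{X'}$. This is immediate if $v,v'$ are linearly independent. Otherwise $v'=cv$ with $c\ne0$, and $F_X(q)=F_{X'}(cq)$ for all $q$. In case (b), necessarily $c=1$. In case (a), integration gives $P_{X'}(cq)=n^{1-c}P_X(q)^c$. The keys within a sequence are distinct, so along a generic ray both $P_{X'}(cq)$ and $P_X(q)^c$ are asymptotic to exponentials with coefficient one. Hence $n^{1-c}=1$ and again $c=1$.

It follows that $P_X=P_{X'}$, and then the numerators of $F_X$ and $F_{X'}$ agree. Distinct exponentials are linearly independent. In case (a), the two sequences therefore have the same set of keys, so $X=X'$. In case (b), the sum $\sum_{i:W_Kz_i=y}r_i$ is the same for both sequences, for every $y$. By independence of the $r_i$, the keys agree position by position, so $X=X'$.

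A nonzero real analytic function vanishes only on a null set. Thus, for almost every $W_Q$, any one output column determines $X$. A ReLU network can interpolate any function on a finite set. Let FFN send each column produced by a valid $X$ to $[\mathrm{IND}(X)-\frac1n\sum_ix_i;\,0]$. Let $\mathrm{SA}_2$ have zero scores and value matrix $[I_d\ \ 0]$. Every column of its output is $\mathrm{IND}(X)$. $\square$

### A.2 PROOFS OF RESULTS IN SECTION 3.2

Write $W_K=\sqrt\gamma K$ and $W_Q=\sqrt\gamma Q$, and let $K_0,Q_0$ be the last $p$ columns of $K,Q$. Define
$$g_i=\frac{r_i}{\sigma\sqrt p},\qquad G_{ij}=\frac{\langle K_0g_i,Q_0g_j\rangle}{\sqrt{d_h}},\qquad u_j=\frac{K_0^\top Q_0g_j}{\sqrt{pd_h}},\qquad u'_i=\frac{Q_0^\top K_0g_i}{\sqrt{pd_h}} .$$
The vectors $\sqrt p\,g_i$ are independent standard Gaussians, and
$$G_{ij}=\langle\sqrt p\,g_i,u_j\rangle=\langle\sqrt p\,g_j,u_i'\rangle.\tag{A.1}$$
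Set
$$q=\frac L{\sqrt n},\qquad k=nq,\qquad H=\Big\lfloor\frac p{L^2}\Big\rfloor,\qquad h=\min(H,\lfloor\sqrt n\rfloor),\qquad\xi=2e^{-L^2/2}.$$
Choose $t>0$ so that $\Pr(N(0,1)\in[t,t+1])=q$. Then $t\to\infty$ and $t\le\sqrt L$.

For each column $j$, *rank* the positions $i$ by decreasing $G_{ij}$, and put $k_j=\#\{i:G_{ij}\ge t\}$. Neither depends on $X$. For the attention vector $w$ of that column, $w_i$ is the weight of position $i$ and $w_{(r)}$ is the weight of the position of rank $r$.

**Lemma A.1** (Geometry of a Gaussian Head). With probability $1-o(1)$, the following hold for all inputs.

1. The Gram matrices of $(g_i)$, $(u_i)$ and $(u'_i)$ are entrywise within $O(L^{-3/2})$ of the identity.
2. Any $3H$ or fewer of the $g_i$ form a matrix with least singular value at least $1/2$.
3. Uniformly, $|G_{ij}|=O(\sqrt L)$, and the score of position $i$ in column $j$ is $\beta G_{ij}+o(1)$.
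4. Fix $i\ne i'$. In column $j$, the number $\ln(w_i/w_{i'})$ depends only on the triple $(j,x_j,x_i-x_{i'})$. Distinct triples give numbers at least $n^{-9}$ apart.
5. In every column, $k/2\le k_j\le2k$, and
$$w_{(s)}\le2w_{(r)}\quad(s\ge r),\qquad w_{(s)}\le\xi w_{(r)}\quad(r\le k_j,\ s\ge r+h).\tag{A.2}$$

*Proof.* (1) Consider a standard Gaussian matrix with $m\ge L^4$ rows, divided by $\sqrt m$. By chi-square concentration and polarization, with probability $1-o(1)$ it preserves the inner products of $n$ fixed bounded vectors up to $O(\sqrt{L/m})$. Apply this to the standard basis to treat $(g_i)$. Then apply it twice more for each of $(u_i)$ and $(u_i')$.

(2) A $p\times m$ standard Gaussian matrix has least singular value below $\sqrt p-\sqrt m-a$ with probability at most $e^{-a^2/2}$ (Davidson and Szarek, 2001). With $a=\sqrt p/4$, the total failure probability is at most $n^{3H}e^{-p/32}=o(1)$.

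For (3) and (4), condition on an $R$ for which $(g_i)$ satisfies (1).

(3) For fixed $u,v$, Gaussian tail bounds give $|\langle Ku,Qv\rangle|=O(\sqrt{Ld_h}\,\|u\|\|v\|)$ with probability $1-n^{-10}$. This bounds $G_{ij}$. A score is $\beta G_{ij}$ plus three terms involving tokens. Each is $O(\gamma\sqrt{Ld_h}\,\sigma\sqrt p)=O(L^{-1/2})$. Take a union bound over the $O(n^2)$ cases.

(4) The logarithm equals $\gamma\langle Ku,Qv\rangle$, where $u=[x_i-x_{i'};r_i-r_{i'}]$ and $v=[x_j;r_j]$. For two distinct triples, the difference is $\gamma\operatorname{tr}(K^\top QM)$ with $M=vu^\top-\tilde v\tilde u^\top$. If $v\ne\tilde v$, the last $p$ columns of $M$ are $(v-\tilde v)(r_i-r_{i'})^\top$. Otherwise $M=v(u-\tilde u)^\top$. In both cases $\|M\|=\Omega(1)$.

Except with probability $n^{-\omega(1)}$, the Frobenius norm of $QM$ is at least $\|M\|$. Given such a $Q$, the trace is Gaussian with standard deviation $\Omega(1)$. It lies in $[-n^{-5},n^{-5}]$ with probability $O(n^{-5})$. There are $O(n^4)$ comparisons, and $\gamma\ge n^{-4}$.

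(5) Fix $j$, and condition on $K,Q,g_j$ with $\|u_j\|^2=1+O(L^{-3/2})$. By (A.1), the $G_{ij}$ with $i\ne j$ are independent centered Gaussians of this variance. Each exceeds $t$ with probability $(1+o(1))q$, so the Chernoff bound controls $k_j$.

Put $\delta=h/(kL)\le L^{-2}$. Their density on $[t-\delta,\infty)$ is $O(qt)$. An interval of length $\delta$ in that range thus contains $O(h/\sqrt L)$ of them in expectation, and more than $h/3$ with probability at most $2^{-h/3}=n^{-\omega(1)}$. Take a union bound over $j$ and over a grid of such intervals reaching up to the bound in (3). Allowing also for $i=j$, every closed interval of length $\delta$ in $[t-\delta,\infty)$ contains at most $2h/3+1\le h$ of the $G_{ij}$.

Hence $G_{ij}$ drops by more than $\delta$ from rank $r\le k_j$ to rank $r+h$. Since $\beta\delta\ge L^2/2$, part (3) gives (A.2). $\square$

Say that column $j$ *sees* the pair $(i,i+1)$ if $G_{ij},G_{i+1,j}\in[t,t+1]$.

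**Lemma A.2** (Assignment of Adjacent Pairs). With probability $1-o(1)$, there is an injection $\pi:[n-1]\to[n]$ such that $\pi(i)$ sees $(i,i+1)$ for all $i$.

*Proof.* Cut $[n-1]$ into four nearly equal intervals and split each by parity. Each of the eight classes $I$ indexes $N\sim n/8$ disjoint pairs. Put $J=I+\lfloor n/2\rfloor\pmod n$. The eight sets $J$ are disjoint, and $J$ avoids $I\cup(I+1)$. It suffices to match each $I$ with its $J$.

If this is impossible, Hall's theorem gives nonempty $I'\subseteq I$ and $J'\subseteq J$, with $|I'|+|J'|=N+1$, such that no column in $J'$ sees a pair in $I'$. Fix candidate sets $I',J'$, and let $s$ be the smaller size. Condition on $K,Q$ and the vectors $g$ belonging to the smaller side. We may assume the corresponding Gram estimate in Lemma A.1(1), which depends only on this conditioning.

The members of the larger side now have independent neighborhoods. Let $\zeta$ be the number of neighbors of one of them on the smaller side. By (A.1), the at most four variables $G_{ij}$ deciding one or two of its adjacencies are jointly Gaussian, with covariance within $O(L^{-3/2})$ of the identity. Since $t^2\le L$, their density on a product of copies of $[t,t+1]$ is $1+o(1)$ times the standard density. Thus
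$$\mathbb E\zeta=(1+o(1))sq^2,\qquad\mathbb E\zeta(\zeta-1)\le(1+o(1))s^2q^4 .$$
Cauchy–Schwarz gives $\Pr(\zeta>0)\ge a_s:=(1-o(1))\,sq^2/(1+sq^2)$, uniformly in $s$. Apart from the failure of Lemma A.1(1), the probability of a Hall obstruction is at most
$$2\sum_{s\le(N+1)/2}\binom Ns\binom N{s-1}(1-a_s)^{N/2}.$$
For $s\le n/L^2$, a term is at most $e^{2sL-\Omega(sL^2)}$. For $n/L^2<s\le n/L$, the binomials are $e^{o(n)}$ and $a_s\ge1/3$. For larger $s$, their product is at most $4^N$ and $a_s=1-o(1)$. The sum is $o(1)$. $\square$

From now on, fix an outcome satisfying both lemmas.

**Inputs to the network.** By applying $W_V^{-1}$ to a column and rescaling, the network obtains
$$\bar x=\sum_iw_ix_i,\qquad\bar g=\sum_iw_ig_i,$$
with error $n^{O(1)}2^{-b}$. Let $\omega_i$ be the exponential of the score of position $i$. By Lemma A.1(3), all $w_i$, $\omega_i$ and $1/\omega_i$ are at least $\tau=e^{-C\beta\sqrt L}$, for a constant $C$. Since $b\ge\beta L$, the input error is eventually smaller than every fixed power of $\xi\tau$. It is absorbed in the error terms below.

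**ReLU operations.** The function $\mathrm{clip}(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$ turns a linear test with a positive margin into an exact bit. Maxima, minima and Boolean operations are also exact. A bit $\chi$ times a number $|z|\le M$ equals
$$\mathrm{ReLU}(z-M(1-\chi))-\mathrm{ReLU}(-z-M(1-\chi)).$$
Decoded tokens are stored as one-hot bits. A function of a bounded number of them therefore costs $O(1)$ units.

**Lemma A.3** (Identification of the Column). For each $j$, a constant-depth network of polynomial size outputs $1$ on column $j$ and $0$ on all other columns, for every input.

*Proof.* Fix $j'\ne j$, and mark the positions of rank one or two in either column. Group the possible attention vectors of column $j$ by the tokens at $j$ and at the marked positions, and take the convex hull of each group. Do the same for $j'$. There are $O(1)$ hulls. The inequalities (A.2) and $w_i\ge\tau$ hold throughout each hull, and the ratios of marked weights are constant on it.

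Take $w$ in a hull of $j$ and $w'$ in a hull of $j'$, each with its own ranking. By symmetry, assume $w_{(2)}\ge w'_{(2)}$. Apply Lemma A.1(4) to the two top positions of column $j$. At one of them, say $i$, we have $|\ln(w_i'/w_i)|\ge n^{-9}/2$. Therefore
$$|w_i-w_i'|\ge n^{-9}w_i/4\ge n^{-9}w_{(2)}/8 .$$
Let $T$ consist of the first $h+1$ ranks of both columns, so that $|T|\le3H$. Outside $T$, both vectors have entries at most $\xi w_{(2)}$. Lemma A.1(2) and $\|g_l\|\le2$ give
$$\Big\|\sum_l(w_l-w'_l)g_l\Big\|\ge\big(n^{-9}/16-2n\xi\big)w_{(2)}\ge n^{-10}\tau .$$

So for hulls $P$ of $j$ and $P'$ of $j'$, some affine function $\phi_{PP'}$ of $\bar g$ is at least $1$ on $P$ and at most $0$ on $P'$, even with the input error. The function $\psi_{j'}=\mathrm{clip}(\max_P\min_{P'}\phi_{PP'})$ takes values in $[0,1]$. It equals $1$ on column $j$ and $0$ on column $j'$. The required output is $\mathrm{ReLU}\big(\sum_{j'\ne j}\psi_{j'}-(n-2)\big)$. $\square$

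**Lemma A.4** (Recovery of Tokens). For each $j$, a network of polynomial size recovers exactly, from column $j$, the tokens of ranks $1,\dots,k_j$. It has constant depth if $H\ge k_j$.

*Proof.* Let $a$ be the token at position $j$. In this proof, index positions by rank. For $|T|\le3H$ and $r\in T$, Lemma A.1(2) gives a vector $\lambda_{T,r}$ of norm at most $2$ with $\langle\lambda_{T,r},g_s\rangle=\mathbb 1_{s=r}$ for $s\in T$. It does not depend on $X$, and $|\langle\lambda_{T,r},g_s\rangle|\le4$ for all $s$. Put $m=\min(H,k_j)$, so that $m\ge h\ge 2$.

*Ranks $r\le m$.* Take $T=[2H]$. By (A.2),
$$\hat w_r:=\langle\lambda_{T,r},\bar g\rangle=w_r(1+O(n\xi)).$$
For $r\ge2$, the ratio $w_r/w_1$ has $O(1)$ possible values, whose logarithms are at least $n^{-9}$ apart. Test the sign of $\hat w_r-\theta\hat w_1$ for each geometric mean $\theta$ of two consecutive values. These tests have positive margins and identify the ratio. By Lemma A.1(4), they identify $a$ and $x_r-x_1$.

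Ranks above $m$ have weight at most $\xi$, so
$$\bar x-\sum_{r=2}^m\hat w_r(x_r-x_1)=x_1+o(1).$$
Rounding each coordinate to its finitely many possible values gives $x_1$, and hence $x_1,\dots,x_m$. This takes constant depth.

*Ranks $m<r\le k_j$, in increasing order.* The tokens $a,x_1,\dots,x_{r-1}$ are known, so $\omega_1,\dots,\omega_{r-1}$ are known. Take $T=[h]\cup\{r,\dots,r+h\}$ and $\lambda=\lambda_{T,r}$. Since $\lambda$ annihilates $g_1,\dots,g_h$, we have $\langle\lambda,\bar g\rangle=O(n\xi)$. The identity $\sum_s\omega_s(g_s-\bar g)=0$ gives
$$\sum_{s<r}\omega_s\langle\lambda,\bar g-g_s\rangle=\sum_{s\ge r}\omega_s\langle\lambda,g_s-\bar g\rangle=\omega_r\big(1+O(n^2\xi)\big).$$
The last step uses $\omega_s\le2\omega_r$ for $s\ge r$ and $\omega_s\le\xi\omega_r$ for $s>r+h$.

The left side is a sum of products of known bits with affine functions of $\bar g$, so the network can compute it. The same sign tests now identify $\omega_r/\omega_1$, and hence $x_r$. Each token is recovered exactly, so errors do not accumulate. $\square$

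*Proof of Theorem 3.2.* Run the $n$ decoders of Lemma A.4 in parallel and clip their output bits to $[0,1]$. Replace each output $z$ of decoder $j$ by $\mathrm{ReLU}(z+\chi_j-1)$, where $\chi_j$ is the bit from Lemma A.3. On column $j$, only decoder $j$ then contributes.

Column $j=\pi(i)$ sees $(i,i+1)$, so its decoder recovers $x_i$ and $x_{i+1}$. Since $p\ge2d+2$ for large $n$, the network can output $[0_d;\,y_j-r_j]$, where
$$y_j=(x_i,\ \|x_i\|^2,\ 1,\ x_{i+1},\ 0,\dots,0).$$
At the one position outside the range of $\pi$, use $y_j=(0_d,1,1,x^\circ,0,\dots,0)$ for a fixed token $x^\circ$. After the skip connection, column $j$ is exactly $[x_j;y_j]$.

Give $\mathrm{SA}_2$ the first $d+1$ entries of $y_j$ as key, the vector $\Lambda(2x_j,-1)$ as query, and the fourth block of $y_j$ as value. All three are linear in $[x_j;y_j]$, and every value is a token. In the last column, position $\pi(i)$ has score
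$$\Lambda\big(\|x_n\|^2-\|x_i-x_n\|^2\big),$$
and the remaining position has score $-\Lambda$.

The positions $\pi(i)$ with $i\in D_n$ tie for the largest score, and all others trail by $\Omega(\Lambda)$. The output is thus within $\Delta ne^{-\Omega(\Lambda)}$ of $\mathrm{IND}(X)$, and $\Lambda=O(\log(n/\epsilon))$ suffices. Finally, $p\ge3\sqrt nL^3$ implies $H\ge2k\ge k_j$, which gives constant depth. $\square$

### A.3 PROOFS OF RESULTS IN SECTION 3.3

The notation of Appendix A.2 is no longer in use. Let $m=\lfloor n/3\rfloor-1$, and let $V$ be a set of size $2m$. Given a perfect matching $M$ on $V$, call $U\subseteq V$ *independent* if it contains no edge of $M$.

Put $\eta=1/64$, $s=\lfloor\alpha m\rfloor$ and $\kappa=\lfloor c_1\sqrt n\rfloor$. Choose the absolute constants $\alpha\le1/10$ and then $c_1$ so small that, for large $n$,
$$2^\kappa\binom{2m}{s-2}\le e^{\eta^2m/32},\qquad n(22\kappa)^2\le\frac{s(s-1)}{200}.\tag{A.3}$$

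**Lemma A.5** (Hiding One Edge). Fix $n$ partitions of the power set $2^V$. Call their parts *cells*, and suppose there are at most $2^\kappa$ cells in total. Let $M$ be a uniform perfect matching. With probability at least $1-e^{-\eta^2m/32}$, there are a probability measure $\mu_0$ on independent sets and a nonnegative measure $\mu_1$ on non-independent sets such that every cell $\mathcal C$ satisfies
$$\mu_1(\mathcal C)\le8\mu_0(\mathcal C),\qquad\mu_0(\mathcal C)\le512\,\mu_1(\mathcal C)+2^{1-2\kappa}.\tag{A.4}$$

*Proof.* For $Y\subseteq V$, let $\mathcal C[Y]=\mathcal C\cap2^Y$ and $\rho_{\mathcal C}(Y)=2^{-s}|\mathcal C[Y]|$. The function $\rho_{\mathcal C}$ is increasing in $Y$. For $|Y|=s$ and a two-element set $e\subseteq Y$, we make two definitions. Neither involves $M$.

- A set $U\subseteq Y$ *hides $e$ in $Y$* if $e\subseteq U$ and, for each of the $n$ cells $\mathcal C'\ni U$, at most $3/4$ of the members of $\mathcal C'[Y]$ contain $e$.
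- The pair $e$ is *good for $(\mathcal C,Y)$* if at least $1/8$ of the members of $\mathcal C[Y]$ hide $e$ in $Y$, and at least $1/8$ are disjoint from $e$.

**Step 1. If $\rho_{\mathcal C}(Y)\ge2^{-2\kappa}$, at least half of the pairs in $Y$ are good.** Let $U$ be uniform in $\mathcal C[Y]$. Its entropy is at least $s-2\kappa$ bits. By Shearer's inequality, the entropy of $U\cap e$, averaged over pairs $e$, is at least $2-4\kappa/s=2-o(1)$. So for all but an $o(1)$ fraction of pairs, each of the four values of $U\cap e$ has probability at least $1/5$.

The probability that $U$ lies in some cell $\mathcal C'$ with $\rho_{\mathcal C'}(Y)<2^{-4\kappa}$ is at most $2^\kappa2^{-4\kappa}2^{2\kappa}=2^{-\kappa}$. For any other cell $\mathcal C'$, call a point *heavy* if more than $3/4$ of the members of $\mathcal C'[Y]$ contain it. The indicator of a heavy point has entropy below $1-1/22$. By subadditivity, there are at most $22\kappa$ heavy points.

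If $U$ contains $e$ but does not hide it, both points of $e$ are heavy for one of the $n$ cells of $U$. For uniform $U$ and $e$, this has probability at most
$$2^{-\kappa}+\frac{n(22\kappa)^2}{s(s-1)}\le\frac1{100}.$$
By Markov's inequality, the conditional probability given $e$ exceeds $3/40=1/5-1/8$ for at most $2/15$ of the pairs. This proves the claim.

**Step 2. The matching samples good pairs.** For a cell $\mathcal C$ and a set $W$ of size $s-2$, let $\Gamma$ be the set of pairs $e\subseteq V\setminus W$ that are good for $(\mathcal C,W\cup e)$. Generate $M$ by pairing consecutive elements in a uniform ordering of $V$. A transposition changes $|M\cap\Gamma|$ by at most $2$, so the martingale that reveals the ordering has increments at most $2$. By Azuma's inequality,
$$\frac{|M\cap\Gamma|}m\ge\frac{|\Gamma|}{\binom{2m}2}-\eta\tag{A.5}$$
fails with probability at most $e^{-\eta^2m/16}$. By (A.3), it holds for all $\mathcal C$ and $W$ with the probability claimed. Fix such an $M$.

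Let $W$ be a uniform independent set of size $s-2$. It leaves $f=m-s+2\ge0.9m$ edges untouched. Let $e_1$ be a uniform untouched edge. Let $e_0$ be a uniform pair of points from two different untouched edges. There are $2f(f-1)\ge\frac12\binom{2m}2$ choices for $e_0$, and every edge in $M\cap\Gamma$ is untouched. Hence (A.5) gives
$$\Pr(e_0\in\Gamma\mid W)\le2\Pr(e_1\in\Gamma\mid W)+2\eta.\tag{A.6}$$

**Step 3. The measures.** Put $Y_0=W\cup e_0$ and $Y_1=W\cup e_1$. Then $Y_0$ is a uniform independent set of size $s$, and given $Y_0$, the pair $e_0$ is uniform in it. Define
$$\mu_0(U)=2^{-s}\Pr(U\subseteq Y_0),\qquad\mu_1(U)=2^{-s}\Pr(U\subseteq Y_1\text{ and }U\text{ hides }e_1\text{ in }Y_1).$$
These have the required supports, and $\mu_0$ has total mass one. Fix $\mathcal C$ and write $\rho=\rho_{\mathcal C}$, so that $\mu_0(\mathcal C)=\mathbb E\rho(Y_0)$.

Suppose some member of $\mathcal C[Y_1]$ hides $e_1=\{u,v\}$. Then at least a quarter of its members omit $u$ or $v$, so
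$$\rho(Y_1)\le4\rho(W\cup\{u\})+4\rho(W\cup\{v\}).$$
Adding a random endpoint of $e_1$ to $W$ gives a uniform independent set of size $s-1$, which can be coupled to lie inside $Y_0$. Taking expectations gives $\mu_1(\mathcal C)\le8\mu_0(\mathcal C)$.

For the other inequality, use in turn Step 1, the second condition in the definition of a good pair, (A.6), and the first condition:
$$\begin{aligned}
\mu_0(\mathcal C)&\le2^{-2\kappa}+2\,\mathbb E[\rho(Y_0)\mathbb 1_{e_0\in\Gamma}]\\
&\le2^{-2\kappa}+16\,\mathbb E[\rho(W)\mathbb 1_{e_0\in\Gamma}]\\
&\le2^{-2\kappa}+32\,\mathbb E[\rho(W)\mathbb 1_{e_1\in\Gamma}]+32\eta\,\mathbb E\rho(W)\\
&\le2^{-2\kappa}+256\,\mu_1(\mathcal C)+\tfrac12\mu_0(\mathcal C).
\end{aligned}$$
The last line also uses $\rho(W)\le\rho(Y_1)$ and $\rho(W)\le\rho(Y_0)$. Rearranging proves (A.4). $\square$

*Proof of Theorem 3.3.* Choose tokens $\mathsf a,\mathsf b$ and a coordinate $l$ with $\mathsf a_l-\mathsf b_l=\Delta$. The affine function $\ell(z)=(z_l-\mathsf b_l)/\Delta$ is nonnegative on the convex hull of $\mathcal D$, with $\ell(\mathsf a)=1$ and $\ell(\mathsf b)=0$. Consider the valid inputs
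$$\mathsf a\,\mathsf b\ (*\,*\,\mathsf b)^m\ \mathsf b^{\,n\bmod3}\ \mathsf a ,$$
where each star is $\mathsf a$ or $\mathsf b$.

Label the $n$ positional vectors, and condition on the labels at all unstarred positions. Let $V$ be the set of remaining labels. The adjacent stars define a uniform perfect matching $M$ on $V$. For $U\subseteq V$, let $X(U)$ have $\mathsf a$ at exactly those stars whose labels lie in $U$. If $U$ is independent, every nonfinal $\mathsf a$ is followed by $\mathsf b$, so $\ell(\mathrm{IND}(X(U)))=0$. Otherwise $\ell(\mathrm{IND}(X(U)))\ge1/n$.

For each of the $n$ labels, record three items: its token, the output of $\Phi$ at its position, and the output of $\Phi$ at the last position. Since $\Phi$ commutes with permutations, this record is a function of $U$ that does not depend on how $V$ is arranged among the stars. Its nonempty fibers partition $2^V$. We obtain $n$ partitions, independent of $M$, with at most $n2^{2B+1}$ cells in total. If this number exceeds $2^\kappa$, then $B=\Omega(\sqrt n)$ and we are done. Otherwise, assume the conclusion of Lemma A.5.

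Take any completion as in the theorem. Let $\theta_j$ be the score of label $j$ in the last column of $\mathrm{SA}_2$, and let $v_j$ be its value. Both are constant on each cell of partition $j$. Hence
$$Z(U)=\sum_je^{\theta_j},\qquad N(U)=\sum_je^{\theta_j}\ell(v_j)$$
are nonnegative combinations of cell indicators. The coefficients of $Z$ are at most $e^S$, and $Z\ge e^{-S}$.

The ratio $N/Z$ is $\ell$ applied to the output. Therefore $N\le2^{-14}Z/n$ on independent sets, and $Z\le2nN$ on all other sets. Write $\mu(Z)=\sum_U\mu(U)Z(U)$. The first inequality in (A.4) gives
$$\mu_1(Z)\le2n\,\mu_1(N)\le16n\,\mu_0(N)\le2^{-10}\mu_0(Z).$$
The second gives
$$\mu_0(Z)\le512\,\mu_1(Z)+2^{1-\kappa}e^S\le\tfrac12\mu_0(Z)+2^{1-\kappa}e^S .$$
Thus $e^{-S}\le\mu_0(Z)\le2^{2-\kappa}e^S$, so $S\ge\frac{\ln2}2(\kappa-2)=\Omega(\sqrt n)$. $\square$
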